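# A short error analysis of gradient descent in deep regressions

Claude

*Autonomous unpublished manuscript*

## Abstract

The estimation error of a trained network combines approximation, generalization and optimization errors. The paper *Estimation error of gradient descent in deep regressions* [EE] states the rate $n^{-1/(10d+9)}$ for an over-parameterized three-layer logistic network and a Lipschitz target. We give a short, self-contained proof of this rate for the same network, width, step size and algorithm, with Gaussian initialization. The proof compares the iterates with gradient descent on one convex quadratic. It needs no covering numbers, no Rademacher complexity and no lower bound on kernel eigenvalues. The statement requires one correction: the stopping time must depend on the step size. Separately, we show that the formal theorem of [EE] holds as printed at that paper's truncation level, but only because its hypotheses force a trivial accuracy.

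## 1 Introduction

An error analysis of a trained network has to answer three questions. Can the network represent the target? Does the sample represent the population? Does the algorithm find good weights?

For approximation, Barron (1993) used Fourier inversion to write functions as mixtures of threshold units. Rahimi & Recht (2008) sampled mixtures from a fixed distribution, and Ji et al. (2020) combined the two ideas for Gaussian initialization. Our construction adapts theirs to two hidden layers.

For generalization, the usual tool is a uniform law of large numbers for the loss. In linear models one can instead compare the empirical and population iterations (Yao et al., 2007). Stankewitz et al. (2023) treat the empirical gradient as an inexact population gradient, and we take the same view.

For optimization, wide networks stay close to their linearization (Jacot et al., 2018; Chizat et al., 2019) because their Hessian is small (Liu et al., 2020). Kuzborskij & Szepesvári (2022) combine linearization with early stopping for shallow ReLU networks and Lipschitz targets. Nguyen & Mücke (2023) and Zhou et al. (2026) obtain optimal rates for smooth activations under kernel source conditions, with an initialization that makes the initial output zero.

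The closest complete analyses concern parallel logistic networks (Kohler & Krzyżak, 2022; Drews & Kohler, 2023; Kohler, 2025); see Jiao et al. (2026) for a survey. Their rates are better than the one considered here. They rely on covering numbers, zero outer weights, uniform inner weights, and a width whose exponent grows with $d$. They therefore do not cover [EE], where every layer is Gaussian and the width is about $n^2$.

### 1.1 The regression problem and main result of this paper

We observe $n$ independent copies $(X_i,Y_i)$ of $(X,Y)$, where
$$Y=f^*(X)+\xi,\qquad \mathbb E[\xi\mid X]=0,\qquad \|\xi\|_{\psi_2}\le C_\xi,$$
and $X$ has law $\nu$ on $\Omega=[-B_x,B_x]^d$, with $B_x\ge1$. Let $\sigma(s)=1/(1+e^{-s})$. Writing $m$ for the width $m_2$ of [EE], the network is
$$f_W=\frac1{\sqrt m}\sum_{k=1}^m a_k\varphi_{\theta_k},\qquad 
\varphi_\theta(x)=\sigma\Big(\sum_{j=1}^d v_j\,\sigma(\langle w_j,x\rangle+b_j)+c\Big),$$
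where $\theta=((w_j,b_j,v_j)_{j\le d},c)$ and $W=(a_k,\theta_k)_{k\le m}$.

The entries of $W_0$ are independent centered Gaussians, independent of the sample. Their standard deviation is $\sigma_1$ for $w_j,b_j$, $\sigma_2$ for $v_j,c$, and $\sigma_3$ for $a_k$. All weights are trained:
$$W_{t+1}=W_t-\eta\nabla L_n(W_t),\qquad L_n(W)=\frac1n\sum_{i=1}^n\big(f_W(X_i)-Y_i\big)^2 .$$
The estimator $\hat f_t$ is $f_{W_t}$ truncated to $[-B_{tr},B_{tr}]$.

**Theorem 1.** *Let $f^*$ be Lipschitz and $n$ large. As in [EE, Theorem 1], take*
$$B_{tr}=\Theta(\log n),\qquad m=\mathcal O\big(n^{\frac{40d+40}{20d+19}}\big),\qquad L=\Theta(n^3\log^4n),\qquad 0<\eta<2/L .$$
*Choose $m\ge n^2$, $\sigma_1=n^{2/(10d+9)}/\log n$, $\sigma_2=\log n$ and $\sigma_3=1$. Then with high probability, for every $t$ with $n^{1/6}\le\eta t\le n^{1/4}$,*
$$\|\hat f_t-f^*\|^2_{L^2(\nu)}\le n^{-1/(10d+9)},$$
*and the weights in the three layers of $W_t$ are bounded by $B_1=n^{2/(10d+9)}$, $B_2=\log^2n$ and $B_3=n^{3/2}$.*

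The general version is Theorem 5.

### 1.2 Contribution

The main result of [EE] has an informal and a formal version, and we treat both.

The informal version, [EE, Theorem 1], leaves the variances unspecified and sets $t=\Omega(\log n)$. Theorem 1 supplies variances and such times $t$ for every admissible step size. The assertion cannot hold for *all* admissible pairs $(\eta,t)$, as Remark 2 shows.

The formal version, [EE, Theorem 5], promises accuracy $\epsilon$ under coupled lower bounds on $n$ and $m$. Theorem 6 shows that these bounds force $\epsilon\ge2B_{tr}$ whenever $B_{tr}\le10^{11}n$. This proves the printed statement in that range and shows that it says nothing there. Theorem 5(ii) is a non-vacuous replacement for arbitrary variances and accuracy.

The proof of the rate is short for two reasons. The gradient of the linearized loss is affine in the weights, so two sample means control it on a whole ball. The random initial output is removed by one orthogonal projection. No result of [EE] is used.

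### 1.3 Organization

Section 2 fixes notation and assumptions. Section 3 states the three error bounds and deduces the main results. Section 4 concludes. The supplementary material contains the remaining proofs in full.

## 2 Notations and assumptions

### 2.1 Notations

We write $|\cdot|$ for the Euclidean norm and $\|\cdot\|_\nu$ for the norm of $L^2(\nu)$. Fix any $A\ge3$. Constants $C$ depend only on $A,d,B_x,C_\xi$ and on $B_{\mathcal F},L_{\mathcal F}$ below, and $n$ is large in terms of these. The relation $U\lesssim V$ means $U\le C(\log n)^CV$. "With high probability" (w.h.p.) means with probability at least $1-Cn^{-A}$.

The linearized network and its population error are
$$J(x)=\nabla_Wf_W(x)\big|_{W=W_0},\qquad g_u=f_{W_0}+\langle J,u\rangle,\qquad Q(u)=\|g_u-f^*\|_\nu^2 .$$
The function $Q$ is a convex quadratic with Hessian $H=2\int JJ^{\top}d\nu$. Our comparison sequence is
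$$u_0=0,\qquad u_{t+1}=u_t-\eta\nabla Q(u_t).$$
For bounded measurable $h$, put $F_h(x)=\mathbb E[h(\theta)\varphi_\theta(x)]$, where $\theta$ has the initialization law.

### 2.2 Assumptions

The following hold in Proposition 1 and Theorems 2–5.

**Assumption 1.** *On $\Omega$, the target $f^*$ is $L_{\mathcal F}$-Lipschitz and $|f^*|\le B_{\mathcal F}$, where $B_{\mathcal F}\ge1$.*

**Assumption 2.** *The tuning parameters satisfy*
$$n^2\le m\le n^A,\quad \sigma_1>0,\quad 0<\sigma_2,\sigma_3\le(\log n)^A,\quad 0<\eta\le n^{-1/A},\quad B_{tr}\ge B_{\mathcal F}.$$

**Remark 1.** In [EE], $\nu$ must also have a square-integrable density. Here it is any distribution on $\Omega$.

## 3 Error decomposition, proof sketch and main results

### 3.1 Error decomposition

**Proposition 1.** *For every vector $\Delta$,*
$$\tfrac12\|\hat f_t-f^*\|_\nu^2\le
\underbrace{Q(\Delta)}_{\mathcal E_{app}}+
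\underbrace{\|f_{W_t}-g_{u_t}\|_\nu^2}_{\mathcal E_{gen}}+
\underbrace{Q(u_t)-Q(\Delta)}_{\mathcal E_{opt}} .$$

*Proof.* Since $|f^*|\le B_{tr}$, truncation cannot increase the error. Split $f_{W_t}-f^*$ at $g_{u_t}$ and use $(a+b)^2\le2a^2+2b^2$. ∎

In [EE], the optimization error is instead the whole training loss. Inequalities (8) and (10) there together give $\mathbb E\xi^2\le\epsilon^2/2$, so that decomposition cannot yield consistency for noisy data.

### 3.2 Proof sketch

We first write the target approximately as a mixture, and then realize the mixture near $W_0$.

**Theorem 2.** *Let $N\ge1$.*

*(a) If $\sigma_1\ge2N^2$ and $e^{\sigma_2}\ge N^{d+2}$, there is a compactly supported $h$ with*
$$\sup|h|\le CN^{d+1},\qquad \|F_h-f^*\|_\nu\le C/N .$$

*(b) If $h$ is bounded and $N\le\sqrt n$, then w.h.p. there is $\Delta$ with*
$$|\Delta|\lesssim N^d+\sup|h|,\qquad \|g_\Delta-F_h\|_\nu\lesssim N^{-1}+n^{-1}\sup|h| .$$

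Next, $\nabla L_n$ is close to $\nabla Q$, so the two iterations stay together.

**Theorem 3.** *W.h.p., $\eta H\preceq I$ and, for all $t$ with $\eta t\le n^{1/4}$,*
$$\sup_\Omega|f_{W_t}-g_{u_t}|\lesssim n^{-1/8},\qquad \|W_t-W_0\|_\infty\lesssim n^{-3/8}.$$

What remains is the classical bound for convex gradient descent (see, for example, Beck & Teboulle, 2009).

**Theorem 4.** *If $\eta H\preceq I$, then for all $t\ge1$ and all $\Delta$,*
$$Q(u_t)-Q(\Delta)\le\frac{|\Delta|^2}{2\eta t},\qquad |u_t|^2\le2\eta t\,Q(0).$$

### 3.3 Main results

**Theorem 5.** *(i) Let $\sigma_1\ge2$, $\sigma_2\ge\log n$ and $1\le\tau\le n^{1/4}$. W.h.p., for all $t$ with $\tau\le\eta t\le n^{1/4}$,*
$$\|\hat f_t-f^*\|_\nu^2\lesssim\tau^{-1/(d+2)}+\sigma_1^{-1}.$$

*(ii) Fix any $\sigma_1,\sigma_2,\sigma_3,\epsilon>0$, and let $n$ be large in terms of these as well. W.h.p., $\|\hat f_t-f^*\|_\nu\le\epsilon$ for all $t$ with $n^{1/6}\le\eta t\le n^{1/4}$.*

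*Proof.* (i) Take $N^2=\min\{\tau^{1/(d+2)},\sigma_1/2\}$. Then $1\le N^{d+2}\le n^{1/8}$, so both parts of Theorem 2 apply. They give $\Delta$ with $|\Delta|\lesssim N^{d+1}$ and $\mathcal E_{app}\lesssim N^{-2}$. By Theorems 3 and 4,
$$\mathcal E_{gen}\lesssim n^{-1/4}\le N^{-2},\qquad \mathcal E_{opt}\lesssim N^{2d+2}/\tau\le N^{-2}.$$
Proposition 1 gives the claim.

(ii) Apply Theorem 2(a) with a fixed large $N$ and auxiliary variances satisfying its hypotheses. This gives a mixture within $\epsilon/2$ of $f^*$. Multiply its weight function by the ratio of the auxiliary Gaussian density to the actual one. The ratio is bounded on compact sets, so we obtain a bounded $h$, independent of $n$, with $\|F_h-f^*\|_\nu\le\epsilon/2$ under the actual law.

Now use Theorem 2(b) with $N^{2d+4}=n^{1/6}$. Then $\mathcal E_{app}\le\epsilon^2/4+o(1)$, while Theorems 3 and 4 bound the other two errors by $o(1)$. Apply Proposition 1. ∎

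*Proof of Theorem 1.* Theorem 5(i) with $\tau=n^{1/6}$ gives
$$\|\hat f_t-f^*\|_\nu^2\lesssim n^{-1/(6d+12)}+n^{-2/(10d+9)}.$$
Since $6d+12<10d+9$, the logarithmic factors are absorbed. By the Gaussian tail bound and a union bound, w.h.p. all initial weights in layer $l$ have modulus at most $C\sigma_l\sqrt{\log n}$. By Theorem 3, none moves by more than $1$. ∎

Taking $\tau=n^{1/4}/2$ and $\sigma_1\ge n^{1/(4d+8)}$ improves the rate to $n^{-1/(4d+8)}$, up to logarithms.

We now turn to the formal statement of [EE] as printed. We read it with the conventions that $n,m\ge2$, that its failure probabilities $t_i$ are at most $1$, and that its unspecified absolute constant is at least $1$.

**Theorem 6.** *The hypotheses of [EE, Theorem 5] imply*
$$\epsilon\ge10\,B_{tr}\,(nB_{\mathcal F}/B_{tr})^{1/16}.$$
*In particular, if $B_{tr}\le10^{11}nB_{\mathcal F}$, its conclusion holds surely, because $\|\hat f_t-f^*\|_\nu\le2B_{tr}\le\epsilon$.*

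**Remark 2.** A lower bound on $t$ that ignores $\eta$ cannot suffice. The step-size conditions of [EE] are $0<\eta<2/L$ and $0<\eta\mu-\frac12\eta^2\mu L<1$. For a positive constant $\mu$, they hold for all small $\eta$. Fix $n,m,t$ and let $\eta\to0$. Then $\hat f_t\to\hat f_0$, which does not depend on the data and so cannot be close to both targets $f^*\equiv1$ and $f^*\equiv-1$.

One might instead read "$\mu=\Theta(1)$" in [EE, Theorem 1] as a hypothesis on the kernel quantity $\mu$ of [EE, Section 3.2]. That hypothesis fails for large $n$: Lemma E.1 gives $|\mu|=\mathcal O(n^{-1/5})$ whenever $\sigma_1=\mathcal O(n^{2/(10d+9)})$ and $\sigma_3=\mathcal O(n^{3/2})$.

## 4 Conclusion and future work

The rate stated in [EE] follows from Fourier inversion, concentration of sample means and gradient descent on a quadratic, once the stopping time is tied to the step size.

Two ranges are not covered. We prove no rate for $\eta t>n^{1/4}$. We also neither prove nor refute the printed formal theorem for $B_{tr}>10^{11}nB_{\mathcal F}$. There its hypotheses force $\epsilon>10^{11}nB_{\mathcal F}$, whereas the zero function has error at most $B_{\mathcal F}$.

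It would be interesting to reach the minimax rate $n^{-2/(d+2)}$ at this width by an equally short argument.

## References

[EE] *Estimation error of gradient descent in deep regressions.* Manuscript with supplementary material.

A. Barron (1993). Universal approximation bounds for superpositions of a sigmoidal function. *IEEE Trans. Inform. Theory* 39.

A. Beck, M. Teboulle (2009). A fast iterative shrinkage-thresholding algorithm for linear inverse problems. *SIAM J. Imaging Sci.* 2.

L. Chizat, E. Oyallon, F. Bach (2019). On lazy training in differentiable programming. *NeurIPS*.

S. Drews, M. Kohler (2023). Analysis of the expected $L_2$ error of an over-parametrized deep neural network estimate learned by gradient descent without regularization. arXiv:2311.14609.

A. Jacot, F. Gabriel, C. Hongler (2018). Neural tangent kernel: convergence and generalization in neural networks. *NeurIPS*.

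Z. Ji, M. Telgarsky, R. Xian (2020). Neural tangent kernels, transportation mappings, and universal approximation. *ICLR*. arXiv:1910.06956.

Y. Jiao, P. Wu, J. Z. Yang, P. Zhang (2026). Error analysis of deep learning. arXiv:2611.23321.

M. Kohler (2025). On the rate of convergence of an over-parametrized deep neural network regression estimate learned by gradient descent. arXiv:2504.03405.

M. Kohler, A. Krzyżak (2022). Analysis of the rate of convergence of an over-parametrized deep neural network estimate learned by gradient descent. arXiv:2210.01443.

I. Kuzborskij, C. Szepesvári (2022). Learning Lipschitz functions by GD-trained shallow overparameterized ReLU neural networks. arXiv:2212.13848.

C. Liu, L. Zhu, M. Belkin (2020). On the linearity of large non-linear models: when and why the tangent kernel is constant. *NeurIPS*.

M. Nguyen, N. Mücke (2023). How many neurons do we need? A refined analysis for shallow networks trained with gradient descent. arXiv:2309.08044.

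A. Rahimi, B. Recht (2008). Weighted sums of random kitchen sinks. *NeurIPS*.

B. Stankewitz, N. Mücke, L. Rosasco (2023). From inexact optimization to learning via gradient concentration. *Comput. Optim. Appl.* 84.

H. Weyl (1912). Das asymptotische Verteilungsgesetz der Eigenwerte linearer partieller Differentialgleichungen. *Math. Ann.* 71.

Y. Yao, L. Rosasco, A. Caponnetto (2007). On early stopping in gradient descent learning. *Constr. Approx.* 26.

J. Zhou, P. Wang, D. Wagner, Y. Lei, M. Kloft, Y. Ying (2026). Minimax-optimal generalization bounds for smooth deep neural networks trained by (stochastic) gradient descent. arXiv:2606.06772.

# Supplementary material

## A Preliminaries

Put $p=\log n\ge2$. For a random element $V$ of a separable Hilbert space with norm $|\cdot|$, let $\|V\|_p=(\mathbb E|V|^p)^{1/p}$. By Markov's inequality, $|V|\le e^A\|V\|_p$ with probability at least $1-n^{-A}$. We use this without further comment to turn moment bounds into w.h.p. bounds.

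**Lemma A.1.** *(a) Let $\zeta_i$ be independent standard Gaussians, or independent uniform signs, and let $z_i$ be fixed vectors. Then $\|\sum\zeta_iz_i\|_p^2\le p\sum|z_i|^2$.*

*(b) If $V_1,\dots,V_k$ are i.i.d., then $\|\frac1k\sum V_i-\mathbb EV_1\|_p\le2\sqrt{p/k}\,\|V_1\|_p$.*

*Proof.* For real $z_i$, part (a) is the Gaussian moment bound or Khintchine's inequality. For vectors, apply it to each coordinate in an orthonormal basis and use the triangle inequality in $L^{p/2}$. For (b), symmetrization and (a) give
$$\Big\|\sum(V_i-\mathbb EV_i)\Big\|_p\le2\Big\|\sum\zeta_iV_i\Big\|_p\le2\sqrt p\,\Big\|\sum|V_i|^2\Big\|_{p/2}^{1/2}\le2\sqrt{pk}\,\|V_1\|_p .\qquad∎$$

## B Proof of Theorem 2: approximation near the initialization

### B.1 The target as a mixture

*Smoothing.* Let $P$ be the nearest-point projection onto $\Omega$. Then $f(x)=f^*(Px)(1-|x-Px|)_+$ is a compactly supported Lipschitz extension of $f^*$. Fix a smooth, real, even function $\chi$ supported in the unit ball, with $\chi(0)=1$. Its inverse Fourier transform $K$ is a real Schwartz function with integral $1$. Hence
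$$f_N(x)=\int K(y)f(x-y/N)\,dy$$
is real, and $|f_N-f|\le C/N$. By Fourier inversion,
$$f_N(x)=\int\kappa(w)e^{iN\langle w,x\rangle}dw,\qquad \kappa(w)=\Big(\frac N{2\pi}\Big)^d\chi(w)\int f(y)e^{-iN\langle w,y\rangle}dy .$$
The function $\kappa$ vanishes for $|w|>1$, and $|\kappa|\le CN^d$.

*Half-spaces.* Choose $D\in[\sqrt dB_x+1,\sqrt dB_x+1+\pi]$ with $\cos ND=0$. For $x\in\Omega$, define
$$q(w,b)=\operatorname{Re}\big(iN\kappa(w)e^{-iNb}\big)\mathbb 1_{|b|\le D},\qquad \rho_x(z)=\int q\big(w,z-\langle w,x\rangle\big)\,dw .$$
Then $\sup|q|$ and $\int|\rho_x|$ are at most $CN^{d+1}$. Integrating $q$ over $b\in[-\langle w,x\rangle,D]$ gives
$$\int_0^\infty\rho_x(z)\,dz=f_N(x)-\cos(ND)f_N(0)=f_N(x).\tag{B.1}$$
For $|z|\le1$ the cutoff in $b$ is inactive, so
$$|\rho_x(z)|=|N\sin(Nz)f_N(x)|\le CN.\tag{B.2}$$

*Subnetworks.* Write $(w_1,b_1)=\sigma_1(w,b)$, so that $(w,b)$ has the standard Gaussian density $\psi$. Let $E$ be the following event for the other coordinates of $\theta$:
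$$8\le\frac{v_1}{\sigma_2}\le9,\qquad -5\le\frac c{\sigma_2}\le-4,\qquad \sum_{j\ge2}|v_j|\le\sigma_2,\qquad |(w_j,b_j)|\le\sigma_1\ \ (j\ge2).$$
Its probability is positive and depends only on $d$. Thus
$$h(\theta)=\frac{q(w,b)}{\psi(w,b)}\cdot\frac{\mathbb 1_E}{\mathbb P(E)}$$
has compact support and satisfies $\sup|h|\le CN^{d+1}$.

With $x$ and the other coordinates fixed, $\varphi_\theta(x)$ is a function $S(z)\in[0,1]$ of $z=\langle w,x\rangle+b$. Therefore
$$F_h(x)=\mathbb E\Big[\int\rho_x(z)S(z)\,dz\ \Big|\ E\Big].$$
Note that $\sigma(2)>7/8$ and $\sigma(-2)<1/8$. On $E$, the argument of the outer sigmoid is thus at least $\sigma_2$ for $z\ge2/\sigma_1$, and at most $-\sigma_2$ for $z\le-2/\sigma_1$. Since $2/\sigma_1\le N^{-2}$,
$$|S(z)-\mathbb 1_{z>0}|\le e^{-\sigma_2}+\mathbb 1_{|z|\le N^{-2}} .$$
With (B.1) and (B.2), this yields
$$|F_h(x)-f_N(x)|\le CN^{d+1}e^{-\sigma_2}+CN\cdot N^{-2}\le C/N,$$
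which proves (a).

### B.2 Sampling the mixture and removing the initial output

All weights in this subsection are the initial ones. Put $\Phi(x)=m^{-1/2}(\varphi_{\theta_k}(x))_{k\le m}$, so that $f_{W_0}=\langle\Phi,a\rangle$. Take a grid of at most $CN^{2d}$ points such that each $x\in\Omega$ is within $N^{-2}$ of its nearest grid point $x'$. Let $\Pi$ be the orthogonal projection of $\mathbb R^m$ onto the span of the vectors $\Phi(x')$.

Let $\Delta$ vanish in the hidden layers and equal $-\Pi a+m^{-1/2}(h(\theta_k))_{k\le m}$ in the outer layer. Then
$$g_\Delta-F_h=\langle(I-\Pi)\Phi,a\rangle+\Big(\frac1m\sum_kh(\theta_k)\varphi_{\theta_k}-F_h\Big).$$
By Lemma A.1(b) in $L^2(\nu)$, the second term has norm $\lesssim n^{-1}\sup|h|$ w.h.p.

Condition on the $\theta_k$ and apply Lemma A.1(a) to the Gaussian vector $a$. Since $\operatorname{rank}\Pi\le CN^{2d}$, w.h.p. $|\Pi a|\lesssim N^d$, which gives the bound on $|\Delta|$. Since $(I-\Pi)\Phi(x')=0$, also w.h.p.
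$$\|\langle(I-\Pi)\Phi,a\rangle\|_\nu^2\lesssim\int|\Phi(x)-\Phi(x')|^2d\nu(x).\tag{B.3}$$

The right side is an average of $m$ i.i.d. variables in $[0,1]$. To bound their mean, use $\int|\sigma(s+b)-\sigma(s'+b)|\,db=|s-s'|$ and the fact that $b_j$ has density at most $1/\sigma_1$:
$$\mathbb E|\varphi_\theta(x)-\varphi_\theta(x')|^2\le\mathbb E|\varphi_\theta(x)-\varphi_\theta(x')|\le\sum_j\mathbb E|v_j|\,\frac{\mathbb E|\langle w_j,x-x'\rangle|}{\sigma_1}\le d\sigma_2N^{-2}.$$
By Lemma A.1(b), the right side of (B.3) is w.h.p. $\lesssim N^{-2}+m^{-1/2}\le2N^{-2}$. This proves (b). ∎

## C Proof of Theorem 3: generalization error and concentration of gradients

*Initialization.* Given the $\theta_k$, the value $f_{W_0}(x)$ is a centered Gaussian with variance at most $\sigma_3^2$. Hence $\mathbb E\int|f_{W_0}|^pd\nu\le(\sigma_3\sqrt p)^p$. Together with Gaussian tails, this shows that w.h.p.
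$$\|f_{W_0}\|_{L^p(\nu)}\lesssim1,\qquad \max_{k,j}\big(|a_k|+|v_{kj}|\big)\lesssim1 .$$
Fix such a $W_0$.

The functions $\sigma,\sigma',\sigma''$ are bounded. By the chain rule, for $x\in\Omega$ the derivatives of $a\varphi_\theta(x)$ in $(a,\theta)$ of order $r\in\{1,2\}$ are bounded by
$$C(1+|a|+|v|)^{r+1}.\tag{C.1}$$
Thus $\sup_\Omega|J|\lesssim1$, and so $\eta H\preceq I$ for large $n$. Also $Q(0)\lesssim1$, and hence
$$R:=1+\sqrt{2n^{1/4}Q(0)}\lesssim n^{1/8}.$$

*Linearization.* Let $|u|\le R$ and $x\in\Omega$. The Hessian of $W\mapsto f_W(x)$ is block diagonal, with one block for each $k$. By (C.1), its operator norm at $W_0+u$ is $\lesssim R^3/\sqrt m\lesssim n^{-5/8}$. Taylor's formula gives
$$|\nabla f_{W_0+u}(x)-J(x)|\lesssim n^{-1/2},\qquad |f_{W_0+u}(x)-g_u(x)|\lesssim n^{-3/8}.\tag{C.2}$$

*Sample means.* Write $\mathbb E_n$ for the sample average, and put $Z=f_{W_0}(X)-Y$. Since $\xi$ is sub-gaussian, $\|Z\|_p\lesssim1$. By Lemma A.1(b), w.h.p.
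$$\mathbb E_n|Z|\lesssim1,\qquad \big|(\mathbb E_n-\mathbb E)[ZJ]\big|+\big\|(\mathbb E_n-\mathbb E)[JJ^\top]\big\|_{F}\lesssim n^{-1/2},$$
where $\|\cdot\|_F$ is the Frobenius norm. Since $\mathbb E[\xi\mid X]=0$, we have $\nabla Q(u)=2\mathbb E[ZJ+JJ^\top u]$. Therefore
$$\begin{aligned}\tfrac12\big(\nabla L_n(W_0+u)-\nabla Q(u)\big)={}&\mathbb E_n\big[(f_{W_0+u}-g_u)\nabla f_{W_0+u}\big]\\
&+\mathbb E_n\big[(Z+\langle J,u\rangle)(\nabla f_{W_0+u}-J)\big]\\
&+(\mathbb E_n-\mathbb E)\big[ZJ+JJ^\top u\big].\end{aligned}$$
The first term has norm $\lesssim n^{-3/8}$, and the other two have norm $\lesssim Rn^{-1/2}$. Hence
$$\gamma:=\sup_{|u|\le R}|\nabla L_n(W_0+u)-\nabla Q(u)|\lesssim n^{-3/8}.$$
In particular, $n^{1/4}\gamma\le1$ for large $n$.

*The two iterations.* Put $\delta_t=W_t-W_0$. We show by induction that $|\delta_t-u_t|\le\eta t\gamma$ as long as $\eta t\le n^{1/4}$. This is clear for $t=0$. If it holds at $t$, then $|\delta_t|\le|u_t|+1\le R$ by Theorem 4. Moreover,
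$$\delta_{t+1}-u_{t+1}=(I-\eta H)(\delta_t-u_t)-\eta\big(\nabla L_n(W_0+\delta_t)-\nabla Q(\delta_t)\big).$$
Since $\|I-\eta H\|\le1$, the distance grows by at most $\eta\gamma$, which completes the induction. By (C.2),
$$|f_{W_t}-g_{u_t}|\le|f_{W_t}-g_{\delta_t}|+|J|\,|\delta_t-u_t|\lesssim n^{-1/8}.$$

Finally, for $|u|\le R$ the mean absolute residual of $f_{W_0+u}$ is $\lesssim n^{1/8}$. By (C.1), each of its partial derivatives in $W$ is $\lesssim R^2/\sqrt m\lesssim n^{-3/4}$ in modulus. Each weight thus moves by $\lesssim\eta t\,n^{-5/8}\le n^{-3/8}$. ∎

## D Proof of Theorem 4: gradient descent on the quadratic

Let $G=\nabla Q(u_s)$. Using $\eta H\preceq I$ and then convexity,
$$Q(u_{s+1})\le Q(u_s)-\tfrac\eta2|G|^2\le Q(\Delta)+\langle G,u_s-\Delta\rangle-\tfrac\eta2|G|^2
=Q(\Delta)+\frac{|u_s-\Delta|^2-|u_{s+1}-\Delta|^2}{2\eta}.$$
The first inequality shows that $Q(u_s)$ is non-increasing. Summing over $s<t$ gives
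$$2\eta t\,\big(Q(u_t)-Q(\Delta)\big)+|u_t-\Delta|^2\le|\Delta|^2 .$$
This contains the first claim. The second follows from $\Delta=0$ and $Q\ge0$. ∎

## E Proof of Theorem 6: the printed hypotheses

This section is not needed for Theorems 1–5. Let $\lambda$ be the smallest eigenvalue of the kernel matrix of [EE],
$$(K_0)_{ij}=\mathbb E\big[\sigma(\langle w,X_i\rangle+b)\,\sigma(\langle w,X_j\rangle+b)\big],\qquad (w,b)\sim\mathcal N(0,\sigma_1^2I_{d+1}).$$
The next lemma is an instance of the principle, going back to Weyl (1912), that smooth kernels have small eigenvalues.

**Lemma E.1.** *For any $X_1,\dots,X_n\in\Omega$, we have $\lambda\le(39\,dB_x\max\{1,\sigma_1\})^{4d}\,n^{-4}$.*

*Proof.* Since $\lambda\le1$, we may assume $n\ge8^d$. Cut $\Omega$ into $k^d$ equal cubes, where $k=\lfloor n^{1/d}/8\rfloor\ge n^{1/d}/16$. One cube, with center $x_0$, contains $X_i$ for a set $\mathcal I$ of $8^d$ indices. The polynomials of degree below $2d$ form a space of dimension $\binom{3d-1}{d}<8^d$. So some unit vector $z$ supported on $\mathcal I$ satisfies $\sum_iz_iP(X_i)=0$ for every such polynomial $P$.

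On the strip $|\operatorname{Im}s|\le1$ we have $|\sigma(s)|\le1$. Cauchy's estimate then gives $|\sigma^{(2d)}|\le(2d)!$ on $\mathbb R$. Taylor expansion at $x_0$, the Cauchy–Schwarz inequality and $(4d-1)!!\le(2d)^{2d}$ yield
$$\lambda\le\mathbb E\Big(\sum_iz_i\sigma(\langle w,X_i\rangle+b)\Big)^2\le\sum_{i\in\mathcal I}\mathbb E\langle w,X_i-x_0\rangle^{4d}\le8^d(2d)^{2d}\Big(\frac{\sigma_1\sqrt dB_x}{k}\Big)^{4d}.$$
The claim follows from $16\sqrt2\cdot8^{1/4}<39$. ∎

*Proof of Theorem 6.* Here $B_Y,B_l,C_l,\mu,L$ and the thresholds are those of [EE, Section 3.2], and $C_0\ge1$ is the absolute constant there. Dropping factors that are at least $1$, the definitions give
$$C_1^4\ge B_{tr}\sqrt m\,B_3(B_xB_1B_2)^{4d},\qquad B_3\ge\sqrt m\,B_{\mathcal F},\qquad B_1\ge\max\{1,\sigma_1\},$$
$$B_2\ge(2d+2)(2d+1)^2+(2d-1)(2d+1)\ge39d^2,\qquad |C_3|\le\int_0^\infty|2\sigma'\sigma''|=\tfrac1{16}.$$
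They also require $B_{tr}\ge\max\{B_Y,B_{\mathcal F}\}$.

The step-size conditions force $\mu=C_3d\sigma_3^2\lambda>0$, so $C_3$ and $\lambda$ are positive. The width condition $m\ge m^{(low)}_{2,1}$ then gives
$$m\ge\frac{2C_0\,n\ln(m/t_2)\log_{e/2}(n/t_4)}{C_3d^5\lambda}\ge\frac n{d^5\lambda}.$$
By Lemma E.1, $(B_xB_1B_2)^{4d}\ge d^{4d}n^4\lambda\ge d^5n^4\lambda$. Hence
$$C_1^4\ge B_{tr}B_{\mathcal F}\,n^5.\tag{E.1}$$

Put $U=B_{tr}+B_Y$ and $T=B_{tr}(3B_{tr}+2B_Y)\ge U^2$. The condition $n\ge n_3^{(low)}=C_1/(2T^{1/4})$ gives $C_2=2enT/C_1\ge eU^{3/2}$. The condition $n\ge n_1^{(low)}$ therefore gives
$$n\epsilon^4\ge144\Big(\frac{192}7\Big)^2C_1\Big(\frac{U^2}2\Big)^{7/4}\Big(\ln\frac{2^{3/4}C_2}{U^{3/2}}+\frac67\Big)^2\ge10^4\,C_1B_{tr}^{7/2}.$$
With (E.1), we obtain $\epsilon^4\ge10^4(nB_{\mathcal F})^{1/4}B_{tr}^{15/4}$, which is the first claim. The second follows from $10^{11}<5^{16}$. ∎
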